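# How to read off the implicit bias of reparametrized gradient flow: A proof by comparing signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chou, Maly, and Stöger showed that gradient flow on an entry-wise reparametrized linear model selects the solution closest to the initialization in a Bregman divergence, even if the derivative of the reparametrization has zeros. We give a short proof of this theorem by calculus in one variable. Comparing signs at a single finite time shows that the divergence increases along every feasible segment leaving the limit. The proof needs no multipliers, no limit of the dual variables, and neither of the two side conditions in the original statement. A second comparison of signs gives convergence of the flow, without any assumption on boundedness of the trajectory or of Bregman balls.

***Keywords —*** Gradient flow, implicit bias, reparametrization, Bregman divergence, sign patterns

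## 1 Introduction

A model with more parameters than samples can usually fit its data in many ways. Which fit is returned is decided by the training algorithm, and this preference is known as its implicit bias. For linear models the bias of gradient flow can be computed exactly, and it depends on how the model is parametrized.

Least squares shows the mechanism. The velocity of gradient flow $x(t)$ on $\|Az-y\|^2$ lies in the row space of $A$. Hence $\langle d,x(t)\rangle$ is constant for each $d\in\ker A$, and the flow converges to the solution of $Az=y$ nearest to $x(0)$. If we substitute $x=\rho(w)$ entry-wise and run gradient flow in $w$, the conserved quantities become $\langle d,h(x(t))\rangle$, for a scalar function $h$ determined by $\rho$.

The function $h$ can fail to be differentiable, can blow up at the ends of its domain, and can stay bounded at infinity. Much of the analysis of Chou, Maly, and Stöger [5] deals with these possibilities. In all cases, however, $h$ is strictly increasing, that is,

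$$\operatorname{sign}\big(h(a)-h(a')\big)=\operatorname{sign}(a-a'). \tag{1}$$

We show that (1) and the conservation law suffice to identify the limit.

### 1.1 Contribution

We work in the setting of [5].

**Definition 1.1.** Let $A\in\mathbb R^{M\times N}$, $y\in\mathbb R^M$, and $L\colon\mathbb R^M\times\mathbb R^M\to\mathbb R$. Let a *link function* $\rho_{\rm link}\colon\mathbb R\to\mathbb R$ and a *reparametrization* $\rho\colon\mathbb R\to\mathbb R$ act entry-wise on vectors, and put

$$\ell(v)=L(\rho_{\rm link}(v),y),\qquad \widetilde{\mathcal L}(z)=\ell(Az),\qquad \mathcal L(w)=\widetilde{\mathcal L}(\rho(w)).$$

A *flow* is a solution $w\colon[0,T)\to\mathbb R^N$, with $0<T\le\infty$, of

$$w'(t)=-\nabla\mathcal L(w(t)). \tag{2}$$

We write $x(t)=\rho(w(t))$. The flow is *regular* if $T_\circ=\{t:\rho'(w_i(t))=0\text{ for some }i\}$ is finite.

**Our contribution:** We reprove the main theorem of [5] and the convergence theorem that accompanies it.

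- **Theorem 2.2** contains the implicit bias theorem [5, Theorem 2.4]. The original proof passes to the limit in $h(x(t))$, describes the domain as a polyhedron, and verifies the KKT conditions. A second case is reduced to the first by shrinking the domain. We replace these steps by the single computation (7). It also gives uniqueness and makes the side conditions of the theorem unnecessary.
- **Theorem 2.3** corresponds to [5, Theorem 2.7], with one constant corrected (Remark 2.4). We show that increments of $x(t)$ are bounded by a constant times the increments of $Ax(t)$. Convergence then follows from the Cauchy criterion, and all boundedness hypotheses can be dropped.

### 1.2 Related work

We know of two routes to results like Theorem 2.2. Both start from the mirror flow form of (2), for which see [2, 10] and, when $\rho'$ has zeros, [5].

The first route is that of Gunasekar, Lee, Soudry, and Srebro [8], and it is the one taken in [5]. It lets $t\to T$ in the conservation law and recognizes the KKT conditions, so it needs $h(x(t))$ to have a finite limit.

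The second route observes that the Bregman divergence $D_F(z,x(t))$ changes by the same amount for all solutions $z$; see [3, 16, 4]. It needs $D_F(x_T,x(t))\to0$ for the limit $x_T$, a property that is built into the notion of a Bregman function in [1]. The recent work of Vega, Molinari, Rosasco, and Villa [14] gives a result of this kind for potentials that need not be separable. It assumes that the potential is finite on all of $\mathbb R^N$, that it has at most one singular point, and that the divergence is coercive.

If the limit is known to be an interior point of the domain, both routes can be made short. Otherwise each needs an additional hypothesis or argument. We keep their common first step (Lemma 3.1) and omit the passage to the limit altogether. Testing a monotone map at the competitor instead of at the limit is a device that goes back to Minty [11]. Here it works coordinate by coordinate, so one finite time is enough.

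Lemma 3.2 is a form of the bound on scaled projections due to Dikin [6], Stewart [12], and Todd [13], and our proof of it is essentially Stewart's. Wind, Antun, and Hansen [15] have already used the associated condition number to study gradient flow on diagonal linear networks. Our proofs of the two rates in Theorem 2.3 are the usual Lyapunov arguments, as in [4, 5], and the extension of flows uses the standard energy estimate.

### 1.3 Outline and Notation

Section 2 states the results and illustrates them with two examples. Section 3 contains the proofs, which rely on no result from the works above.

We write $\|\cdot\|$ for the Euclidean norm, $A^\dagger$ for the pseudoinverse of $A$, and $\sigma_{\min}(A)$ for its smallest non-zero singular value. Scalar functions act entry-wise on vectors, and $\operatorname{sign}(0)=0$. Our $\rho$, $\mathcal D$, and $x$ are called $\rho_{\rm rp}$, $\mathcal D_{\rm rp}$, and $\widetilde{\mathbf w}$ in [5].

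## 2 Reparametrized gradient flow on generalized linear models

### 2.1 General framework and main result

The following hypotheses are those of [5, Assumption 2.1].

**Assumption 2.1.**

- **(A1)** $\rho_{\rm link}$ is $C^1$ and injective, and $y\in\rho_{\rm link}(\mathbb R^M)$.
- **(A2)** $\rho$ is a $C^1$ bijection from $\mathbb R$ onto an interval $\mathcal D$, with $\rho'\ne0$ almost everywhere, and $((\rho^{-1})')^2$ is locally integrable on $\mathcal D$.
- **(A3)** $L$ is $C^1$, non-negative, and convex in its first argument, and $L(u,v)=0$ exactly when $u=v$.
- **(A4)** Some $z_0\in\mathcal D^N$ satisfies $\rho_{\rm link}(Az_0)=y$.

For convergence we also use:

- **(A5)** $\ell$ is convex.

By (A1) and (A3), the only zero of $\ell$ is $b=\rho_{\rm link}^{-1}(y)$. The set of solutions is therefore

$$S=\{z\in\overline{\mathcal D}^N:\widetilde{\mathcal L}(z)=0\}=\{z\in\overline{\mathcal D}^N:Az=b\}.$$

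Since $\rho$ is continuous and injective, $\mathcal D$ is open. Let $h\colon\mathcal D\to\mathbb R$ be an indefinite integral of $((\rho^{-1})')^2$. Differentiating $\rho\circ\rho^{-1}=\mathrm{Id}$ shows that $(\rho^{-1})'$ is non-zero wherever it exists. Thus $h$ is continuous and strictly increasing, and (1) holds.

Let $H'=h$ and $F(z)=\sum_iH(z_i)$. The *Bregman divergence* of the convex function $F$ is

$$D_F(z,u)=F(z)-F(u)-\langle h(u),z-u\rangle\ge0 .$$

The regularizer induced by the flow is

$$G(z):=D_F(z,x(0))=\sum_{i=1}^N\int_{x_i(0)}^{z_i}\big(h(\xi)-h(x_i(0))\big)\,d\xi . \tag{3}$$

The $i$-th summand is non-negative and is monotone on either side of $x_i(0)$. Hence (3) defines a continuous function $G\colon\overline{\mathcal D}^N\to[0,\infty]$, which is finite on $\mathcal D^N$.

**Theorem 2.2 (Implicit Bias).** *Assume (A1)–(A4) and let $w$ be a regular flow. Suppose that $x_T=\lim_{t\to T}x(t)$ exists in $\mathbb R^N$ and that $\widetilde{\mathcal L}(x_T)=0$. Then*

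$$\{x_T\}=\operatorname*{arg\,min}_{z\in S}D_F(z,x(0))=\operatorname*{arg\,min}_{z\in S}\sum_{i=1}^N\big(H(z_i)-z_i\,h(x_i(0))\big), \tag{4}$$

*where both objectives are extended to the boundary by continuity, with $+\infty$ allowed.*

If $w(t)$ converges to a zero $w_T$ of $\mathcal L$, as assumed in [5, Theorem 2.4], our hypothesis holds with $x_T=\rho(w_T)$. That theorem also requires that $x_T\in\mathcal D^N$, or that $h$ and $H$ have finite extensions to $\overline{\mathcal D}$. We use neither condition.

The next result shows that, under (A5), the hypothesis on the limit always holds when $T=\infty$. A differentiable function $f$ with minimum $0$ satisfies the *Polyak–Łojasiewicz inequality* $\mathrm{PL}(\mu)$, for $\mu>0$, if $\|\nabla f\|^2\ge2\mu f$ everywhere.

**Theorem 2.3 (Convergence).** *Assume (A1)–(A5) and let $w$ be a regular flow.*

*(i) General rate: $\widetilde{\mathcal L}(x(t))\le D_F(z_0,x(0))/t$ for $0<t<T$.*

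*(ii) Linear rate: Suppose that $\rho'(w_i(t))^2\ge r>0$ for all $i$ and all $t\in[t_0,t_1)\subset[0,T)$. If $\widetilde{\mathcal L}$ satisfies $\mathrm{PL}(\mu)$, then*

$$\widetilde{\mathcal L}(x(t))\le\widetilde{\mathcal L}(x(t_0))\,e^{-2r\mu(t-t_0)}\qquad\text{for }t\in[t_0,t_1).$$

*If instead $\ell$ satisfies $\mathrm{PL}(\mu)$ and $A\neq0$, this holds with $\mu\sigma_{\min}(A)^2/4$ in place of $\mu$. The factor $1/4$ can be omitted if $A$ has full row rank.*

*(iii) Extension: If $T<\infty$, then $w(t)$ converges in $\mathbb R^N$ as $t\to T$, and $w$ extends to a solution of (2) on a longer interval.*

*(iv) Convergence: If $T=\infty$, then $x(t)$ converges to the minimizer $x_\infty$ in (4), and*

$$\|x(t)-x_\infty\|\le C_A\|Ax(t)-b\|\qquad\text{for all }t\geq 0,$$

*where $C_A$ depends only on $A$.*

*(v) Boundedness: $\sup_{t<T}\|x(t)\|<\infty$.*

**Remark 2.4.** In [5, Theorem 2.7(ii)], the exponent $2r\mu$ is stated under $\mathrm{PL}(\mu)$ for $\ell$, while the proof uses $\mathrm{PL}(\mu)$ for $\widetilde{\mathcal L}$. Under the former hypothesis a factor depending on $A$ is necessary. Take $M=N=1$, $\rho=\rho_{\rm link}=\mathrm{Id}$, $L(u,v)=\frac12(u-v)^2$, and $A=a\in(0,1)$. Then $r=\mu=1$, but the loss decays like $e^{-2a^2t}$. The applications in [5] do include such a factor.

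### 2.2 How to apply the results

In both examples we take $\rho_{\rm link}=\mathrm{Id}$ and $T=\infty$, and we assume (A3) and (A4). Since $\rho'>0$ in both, (A2) holds and every flow is regular.

**A bounded domain.** Let $\rho=\tanh$ and $w(0)=0$. Then $h'(z)=(1-z^2)^{-2}$, and we may take $H(z)=\frac12z\operatorname{artanh}z$. By Theorem 2.3(iv), $x(t)$ converges to the unique minimizer of $\sum_iz_i\operatorname{artanh}z_i$ among the solutions of $Az=y$ in $[-1,1]^N$. In [5, Corollaries 2.11 and 2.13], this conclusion requires a separate estimate that keeps the flow away from the boundary. That estimate assumes that $z_0$ has no zero entry.

**Unbounded Bregman balls.** Let $\rho(w)=\sinh(w+w^3)$. Substituting $\xi=\rho(w)$ gives

$$\int_{\mathbb R}(1+|\xi|)\,h'(\xi)\,d\xi=\int_{\mathbb R}\frac{1+|\rho(w)|}{\rho'(w)}\,dw\le\int_{\mathbb R}\frac{2\,dw}{1+3w^2}<\infty .$$

Hence $D_F(z,u)=\sum_i\int_{z_i}^{u_i}(\xi-z_i)h'(\xi)\,d\xi$ is a bounded function of $u$ for each $z$. The criterion of [5, Theorem 2.7(v)] and the coercivity assumption of [14] both fail. The flow nevertheless converges, by Theorem 2.3(iv).

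## 3 Proofs

### 3.1 Proof of Theorem 2.2

We first record the known conservation law.

**Lemma 3.1.** *Assume (A1)–(A3) and let $w$ be a regular flow. Then*

$$\frac{d}{dt}h(x(t))=-\nabla\widetilde{\mathcal L}(x(t))=-A^{\top}\nabla\ell(Ax(t))\qquad\text{for }t\in(0,T)\setminus T_\circ, \tag{5}$$

*and*

$$\langle d,h(x(t))\rangle=\langle d,h(x(0))\rangle\qquad\text{for all }d\in\ker A\text{ and }t\in[0,T). \tag{6}$$

*Proof.* By (2), we have $x_i'=-\rho'(w_i)^2\,\partial_i\widetilde{\mathcal L}(x)$. If $t\notin T_\circ$, then $\rho^{-1}$ is $C^1$ near $x_i(t)$, so $h'(x_i(t))=\rho'(w_i(t))^{-2}$. The chain rule gives (5). The left side of (6) is thus continuous in $t$ and has zero derivative outside a finite set, so it is constant. ∎

*Proof of Theorem 2.2.* Write $p=x_T$, so that $p\in S$. Let $z\in S\setminus\{p\}$ with $G(z)<\infty$, and put

$$d=z-p\in\ker A,\qquad I=\{i:d_i\ne0\}.$$

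On the segment from $p$ to $z$, the summands of (3) with $i\notin I$ are finite constants.

Fix $s\in(0,1)$ and let $u=p+sd$. For $i\in I$, the entry $u_i$ lies strictly between $p_i$ and $z_i$, hence in $\mathcal D$. Moreover, $u_i-x_i(t)\to sd_i$ as $t\to T$. We can therefore choose one time $t<T$ at which $u_i-x_i(t)$ has the sign of $d_i$ for every $i\in I$. Using (3), (6), and (1) in this order, we get

$$\frac{d}{ds}G(p+sd)=\sum_{i\in I}d_i\big(h(u_i)-h(x_i(0))\big)=\sum_{i\in I}d_i\big(h(u_i)-h(x_i(t))\big)>0. \tag{7}$$

This holds for every $s\in(0,1)$, so $G(p)<G(z)$ by continuity of $G$.

In particular $G(p)\le G(z_0)<\infty$, so $G(p)<G(z)$ also holds when $G(z)=\infty$. Thus $p$ is the unique minimizer of $G$ on $S$. The two objectives in (4) differ by a finite constant, which completes the proof. ∎

### 3.2 Proof of Theorem 2.3

We use one fact from linear algebra, cf. [6, 12, 13].

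**Lemma 3.2.** *There is a constant $C_A$, depending only on $A$, such that $\|u\|\le C_A\|Au\|$ whenever $\operatorname{sign}(u)=\operatorname{sign}(q)$ for some $q\perp\ker A$.*

*Proof.* Otherwise there are such pairs $(u^k,q^k)$ with $\|u^k\|=1$ and $Au^k\to0$. Along a subsequence, $u^k$ tends to a unit vector $d\in\ker A$. For large $k$ in this subsequence, $u_i^k$, and hence $q_i^k$, has the sign of $d_i$ whenever $d_i\ne0$. Then $\langle d,q^k\rangle>0$, which contradicts $q^k\perp\ker A$. ∎

We also use the energy identity, which follows directly from (2):

$$\frac{d}{dt}\widetilde{\mathcal L}(x(t))=-\|w'(t)\|^2=-\sum_{i=1}^N\rho'(w_i(t))^2\big(\partial_i\widetilde{\mathcal L}(x(t))\big)^2. \tag{8}$$

*Proof of (i):* The function $E(t)=D_F(z_0,x(t))$ is continuous and non-negative. Outside the finite set $T_\circ$, equation (5), convexity of $\widetilde{\mathcal L}$, and $\widetilde{\mathcal L}(z_0)=0$ give

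$$E'(t)=\langle\nabla\widetilde{\mathcal L}(x(t)),z_0-x(t)\rangle\le-\widetilde{\mathcal L}(x(t)).$$

The loss is non-increasing by (8), so

$$t\,\widetilde{\mathcal L}(x(t))\le\int_0^t\widetilde{\mathcal L}(x(s))\,ds\le E(0).$$

*Proof of (ii):* If $\widetilde{\mathcal L}$ satisfies $\mathrm{PL}(\mu)$, then (8) shows that $e^{2r\mu t}\widetilde{\mathcal L}(x(t))$ is non-increasing on $[t_0,t_1)$. This is the first claim.

It remains to transfer the inequality from $\ell$ to $\widetilde{\mathcal L}$. If $A$ has full row rank, use $\|A^\top v\|\ge\sigma_{\min}(A)\|v\|$. In general we use the known quadratic growth of PL functions [9], which we verify by a penalization in the manner of Ekeland [7].

Fix $z\in\mathbb R^N$, put $v=Az$, and let $0<c<\sqrt{\mu/2}$. The continuous, coercive function $u\mapsto\sqrt{\ell(u)}+c\|u-v\|$ has a minimizer. At every $u\ne b$, the gradient of $\sqrt\ell$ has norm at least $\sqrt{\mu/2}>c$, so the minimizer must be $b$. Comparing the values at $b$ and $v$, and letting $c\to\sqrt{\mu/2}$, gives

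$$\|v-b\|\le\sqrt{2\ell(v)/\mu}.$$

By (A4), $b$ lies in the range of $A$, so $z-A^\dagger(v-b)$ is a zero of $\widetilde{\mathcal L}$. Convexity now yields

$$\widetilde{\mathcal L}(z)\le\langle\nabla\widetilde{\mathcal L}(z),A^\dagger(v-b)\rangle\le\frac{\|\nabla\widetilde{\mathcal L}(z)\|}{\sigma_{\min}(A)}\sqrt{\frac{2\widetilde{\mathcal L}(z)}{\mu}} .$$

Hence $\widetilde{\mathcal L}$ satisfies $\mathrm{PL}(\mu\sigma_{\min}(A)^2/4)$.

*Proof of (iii):* By (8) and the Cauchy–Schwarz inequality,

$$\int_0^T\|w'(t)\|\,dt\le\sqrt{T\,\mathcal L(w(0))}<\infty .$$

So $w(t)$ has a limit in $\mathbb R^N$. Since $\nabla\mathcal L$ is continuous, Peano's existence theorem continues the solution from that point.

*Proof of (iv):* For any times $s$ and $t$, the vector $h(x(t))-h(x(s))$ is orthogonal to $\ker A$ by (6). By (1), it has the same signs as $x(t)-x(s)$. Lemma 3.2 therefore gives

$$\|x(t)-x(s)\|\le C_A\|Ax(t)-Ax(s)\|. \tag{9}$$

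For $\varepsilon>0$, let $m_\varepsilon>0$ be the minimum of $\ell$ on the sphere $\|v-b\|=\varepsilon$. Since $\ell$ is convex and $\ell(b)=0$, we have $\ell(v)\ge m_\varepsilon$ whenever $\|v-b\|\ge\varepsilon$. As $\ell(Ax(t))\to0$ by (i), it follows that $Ax(t)\to b$.

By (9) and the Cauchy criterion, $x(t)$ converges to some $x_\infty\in S$, which Theorem 2.2 identifies as the minimizer in (4). Letting $s\to\infty$ in (9) gives the stated bound.

*Proof of (v):* The curve $x$ is continuous on $[0,T)$. By (iii) or (iv), it has a finite limit at $T$, so it is bounded. ∎

## References

[1] F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 43:477–501, 2004.

[2] E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

[3] N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: Minimax optimality and implicit regularization. *ICLR*, 2019.

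[4] H.-H. Chou, J. Maly, and H. Rauhut. More is less: Inducing sparsity via overparameterization. *Information and Inference*, 12, 2023. arXiv:2112.11027.

[5] H.-H. Chou, J. Maly, and D. Stöger. How to induce regularization in linear models: A guide to reparametrizing gradient flow. arXiv:2308.04921.

[6] I. I. Dikin. On the speed of an iterative process. *Upravlyaemye Sistemy*, 12:54–60, 1974.

[7] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.

[8] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018. arXiv:1802.08246.

[9] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[10] Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*, 2022. arXiv:2207.04036.

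[11] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[12] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[13] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38:1006–1018, 1990.

[14] C. Vega, C. Molinari, L. Rosasco, and S. Villa. Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040, 2026.

[15] J. S. Wind, V. Antun, and A. C. Hansen. Implicit regularization in AI meets generalized hardness of approximation in optimization – Sharp results for diagonal linear networks. arXiv:2307.07410, 2023.

[16] F. Wu and P. Rebeschini. Implicit regularization in matrix sensing via mirror descent. *NeurIPS*, 2021. arXiv:2105.13831.
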